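# Gaussian AR(1) Clock Jitter: Local Instability at the Nyquist Rate and a $(\log N)^{3/5}$ Law under Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerosa and Eriksson showed that the integer lattice, perturbed by a Gaussian autoregressive process of order one, is almost surely not a stable sampling set for signals with spectrum in $[-1/2,1/2]$. For the same model, we determine the size of the instability at every bandwidth. Let $K_N(b)$ be the best constant with which the $\ell^2$ norm of all samples controls the $L^2[-N,N]$ norm of a signal with spectrum in $[-b/2,b/2]$. At the Nyquist rate $b=1$, almost surely $K_N(1)=\infty$ for every $N>0$. For $0<b<1$ the constants are almost surely finite, and $\log K_N(b)\sim\gamma(b)(\log N)^{3/5}$ as $N\to\infty$. The positive coefficient $\gamma(b)$ is the fifth root of the long-run variance of the jitter, multiplied by a function of $b$ that we characterize by a variational formula.

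## 1. Introduction

An analog-to-digital converter is designed to read a signal at equally spaced instants, but an imperfect clock displaces them, and consecutive displacements tend to be correlated. We take the sampling period to be $1$ and use the model of [1]:

$$
\theta_n=n+\xi_n,\qquad \xi_n=\sum_{k\ge0}\varphi^k\epsilon_{n-k},\qquad n\in\mathbb Z. \tag{1}
$$

Here the $\epsilon_n$ are independent $\mathcal N(0,\sigma_\epsilon^2)$ variables. Throughout, $\sigma_\epsilon>0$ and $0\le\varphi<1$ are fixed. The case $\varphi=0$ is independent jitter.

The process $\xi$ is stationary, ergodic and Markov. Its power spectral density $\sigma_\epsilon^2/|1-\varphi e^{i\omega}|^2$ lies between $\sigma_\epsilon^2/4$ and the long-run variance

$$
S:=\frac{\sigma_\epsilon^2}{(1-\varphi)^2}.
$$

The eigenvalues of its finite covariance matrices lie in the same range. Hence, for finite $I\subset\mathbb Z$, the density $p_I$ of $(\xi_n)_{n\in I}$ satisfies

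$$
p_I(\mathbf x)\le C^{|I|}\exp\big(-\|\mathbf x\|_2^2/(2S)\big). \tag{2}
$$

Almost surely the $\theta_n$ are distinct and, by the Borel–Cantelli lemma,

$$
|\xi_n|=O\big(\sqrt{\log(e+|n|)}\big). \tag{3}
$$

### 1.1. Basic definitions

**Definition 1 (Paley–Wiener space).** For $b>0$, $\mathrm{PW}_b$ is the space of continuous $s\in L^2(\mathbb R)$ whose Fourier transform $\int s(t)e^{-2\pi i\omega t}dt$ is supported in $[-b/2,b/2]$. Equivalently, $s$ is square integrable and extends to an entire function of exponential type at most $\pi b$.

**Definition 2 (Local sampling constant).** $K_N(b)$ is the least constant $K$ such that

$$
\|s\|_{L^2[-N,N]}\le K\,\|s(\theta_n)\|_{\ell^2(\mathbb Z)}\qquad\text{for all }s\in \mathrm{PW}_b .
$$

If there is no such constant, $K_N(b)=\infty$.

The right-hand side uses all the samples, including those outside the window. The constant is nondecreasing in $N$ and $b$. The set $\{\theta_n\}$ is of *stable sampling* for $\mathrm{PW}_b$, in the sense of [1], exactly when $\sup_NK_N(b)<\infty$.

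### 1.2. Symbols and notations

We write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, $a_+=\max(a,0)$ and $\log^+=(\log)_+$. The closed disc with center $x$ and radius $r$ is $D(x,r)$. The positive constants $c,C$ may change from line to line.

The Poisson extension of a bounded function $v$ on $\mathbb R$ to both half-planes is $P[v]$. For $v\in C_c^\infty(\mathbb R)$ we put

$$
\Lambda v(x)=-\partial_yP[v](x+i0)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{v(x)-v(t)}{(x-t)^2}\,dt .
$$

The Riesz measure of a subharmonic function $u$ is $\Delta u/(2\pi)$. See [13] for basic potential theory.

### 1.3. Motivations

Theorem 2 of [1] says that $\sup_NK_N(1)=\infty$ almost surely. Its counterexamples are translates of one signal, placed wherever the jitter happens to be unfavorable. That argument does not decide whether recovery on a fixed interval is stable, and it does not measure the effect of oversampling.

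The idea of pushing samples close to the zeros of a bandlimited function comes from Bass and Gröchenig [2, Proposition 2.2], and we use it too. They proved almost sure instability for any fixed number of independent uniform samples per unit cell, without a growth rate. Independent perturbations of exponential bases were studied by Seip and Ulanovskii [3] and by Chistyakov and Lyubarskii [4]. The latter work estimates entire functions with random zeros, as we do in Section 2. For finite Fourier matrices with deterministic nodes, the role of clusters and of products of node distances is well established; see [5, 6] and the recent paper [7]. We know of no earlier determination of the growth of $K_N(b)$, even for $\varphi=0$.

Section 3 borrows three general techniques: scaling limits of subharmonic functions [8], the blow-up method for lower bounds on energies [9], and the replacement of a Riesz measure by point masses [10].

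### 1.4. Contributions

For the model (1), the following statements hold with probability one.

- At the Nyquist rate, stability fails on every interval: $K_N(1)=\infty$ for all $N>0$ (Theorem 1). This implies Theorem 2 of [1].
- For every $0<b<1$,
$$
\lim_{N\to\infty}\frac{\log K_N(b)}{(\log N)^{3/5}}=\Big(\frac{32\,\sigma_\epsilon^2}{9(1-\varphi)^2}\Big)^{1/5}J(b)^{-3/5},
$$
where $J(b)\in(0,\infty)$ is defined in (5) and depends only on $b$ (Theorem 2). No fixed amount of oversampling restores stability.
- For $0<b<1$, a weighted sampling inequality holds on all of $\mathrm{PW}_b$, and we identify the threshold for the coefficient in its weight (Theorem 2).
- The upper frame bound fails at every bandwidth (Remark 1). This answers a question raised in the conclusions of [1].

## 2. Critical density and local stability failure

We first construct signals that vanish at all sampling instants but one.

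**Lemma 2.1.** *Almost surely the functions*

$$
G_M(z)=\sin(\pi z)\prod_{|n|\le M}\frac{z-\theta_n}{z-n}
$$

*converge locally uniformly to an entire function $G\not\equiv0$ that vanishes at every $\theta_n$. Moreover, $G(z)/(z-\theta_m)\in\mathrm{PW}_1$ for every $m$. Replacing $(\xi_n)$ by $(\xi_{n+1})$ replaces $G(z)$ by $-G(z+1)$.*

*Proof.* The sums $\sum_{n=1}^M\xi_{\pm n}$ are Gaussian with variance at most $SM$, so they are almost surely $O(M^{2/3})$. By summation by parts, both series $\sum_{n\ge1}\xi_{\pm n}/n$ converge. By (3), locally uniformly in $z$,

$$
\log\Big(1-\frac{\xi_n}{z-n}\Big)=\frac{\xi_n}{n}+O\Big(\frac{\log|n|}{n^2}\Big)\qquad(|n|\to\infty).
$$

The products over positive and negative indices therefore converge separately. This proves everything except membership in $\mathrm{PW}_1$.

Fix $y>\max(1,20S)$ and let $z=x+iy$. Then $\sum_n|z-n|^{-2}\le5/y$. The inequality $|1-w|^2\le\exp(-2\operatorname{Re}w+|w|^2)$ gives $|G_M(z)|^2\le e^{2\pi y+X+Y}$, where

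$$
X=-2\sum_{|n|\le M}\xi_n\operatorname{Re}\frac1{z-n},\qquad Y=\sum_{|n|\le M}\frac{\xi_n^2}{|z-n|^2}.
$$

The variable $X$ is centered Gaussian with variance at most $20S/y$. By convexity, $\mathbb Ee^{2Y}\le\mathbb Ee^{10\xi_0^2/y}<\infty$. Cauchy–Schwarz now gives $\sup_{M,x}\mathbb E|G_M(x+iy)|^2<\infty$.

By Fatou's lemma, almost surely $\int|G_M(x+iy)|^2(1+x^2)^{-1}dx$ is bounded along a subsequence. For $M\ge|m|$ we have $G_M(z)/(z-\theta_m)\in\mathrm{PW}_1$. Plancherel's theorem gives $\|f\|_2\le e^{\pi y}\|f(\cdot+iy)\|_2$ on this space. Thus these functions have a bounded subsequence in $\mathrm{PW}_1$. Point evaluations are continuous, so any weak limit equals $G(z)/(z-\theta_m)$. ∎

**Theorem 1.** *For the model (1), almost surely there are signals $s_k\in\mathrm{PW}_1$ that converge locally uniformly to a nonzero entire function and satisfy*

$$
\sum_{n\in\mathbb Z}|s_k(\theta_n)|^2\longrightarrow0 .
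$$

*Consequently, $K_N(b)=\infty$ for all $N>0$ and $b\ge1$.*

*Proof.* The signals $-\theta_mG(z)/(z-\theta_m)$ converge locally uniformly to $G$ as $m\to+\infty$. Their only possibly nonzero sample is $-\theta_mG'(\theta_m)$. It therefore suffices to prove

$$
\liminf_{m\to+\infty}m\,|G'(\theta_m)|=0. \tag{4}
$$

This event is shift invariant by Lemma 2.1. By ergodicity, we only need to show that it has positive probability.

The variable

$$
Y_m=\max_{|x-m|\le1}\left|\frac{G(x)}{(x-\theta_m)(x-\theta_{m+1})}\right|
$$

is finite and is a function of $(\xi_n)_{n\ne m,m+1}$. By stationarity, there is an $L$ such that the event $\Omega_m=\{\max(Y_m,|\xi_{m-1}|,|\xi_{m+2}|)\le L\}$ has probability at least $1/2$ for every $m$. For even $m\ge2$, put $\delta_m=1/(m\log m)$ and

$$
F_m=\Omega_m\cap\{|\xi_m|\le1,\ |\theta_{m+1}-\theta_m|\le\delta_m\}.
$$

Given all other coordinates, $(\xi_m,\xi_{m+1})$ is Gaussian with a fixed nonsingular covariance. Its mean is a fixed linear function of $(\xi_{m-1},\xi_{m+2})$. On $\Omega_m$, its conditional density is thus uniformly bounded below on bounded sets. It follows that $\mathbb P(F_m)\ge c\delta_m$, and so $\sum\mathbb P(F_m)=\infty$.

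For distinct even $m,m'$, the bound (2) gives

$$
\mathbb P(F_m\cap F_{m'})\le C\delta_m\delta_{m'}\le C\,\mathbb P(F_m)\mathbb P(F_{m'}).
$$

By the Kochen–Stone lemma [11], these two properties imply that infinitely many $F_m$ occur with positive probability. On $F_m$ we have $m|G'(\theta_m)|\le L/\log m$, which proves (4). ∎

## 3. Analysis of the oversampled regime

From now on $0<b<1$. The following heuristic explains the exponent and is not used in the proofs.

A bandlimited bump of height $e^h$ needs a length of order $h$ to descend to height $1$. To hide it, gather the samples beneath it into clusters of $j$ points, and put a zero of multiplicity $\nu j$ at each cluster. Assembling one cluster has probability about $e^{-j^3/(24S)}$. Shrinking it to the required width $e^{-h/(\nu j)}$ has probability about $e^{-h/\nu}$. The best choice is $j\asymp h^{1/3}$, and the whole pattern then has probability $e^{-ch^{5/3}}$. It appears in $[-N,N]$ when $h\asymp(\log N)^{3/5}$.

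### 3.1. The variational constant

Define

$$
\Phi(\nu)=\begin{cases}\nu^{-2/3},&0<\nu\le2/5,\\[2pt] \tfrac53\big(\tfrac52\big)^{2/3}(1-\nu)_+,&\nu\ge2/5,\end{cases}
$$

with $\Phi(0)=\infty$ and $\Phi(\infty)=0$. The linear piece is tangent to $\nu^{-2/3}$ at $2/5$. Hence $\Phi$ is convex and nonincreasing, and $\Phi(\nu)\le\nu^{-2/3}$.

Call $v\in C_c^\infty(\mathbb R)$ *$b$-admissible* if $v\ge0$ and $\nu_v:=b-\Lambda v/\pi>0$ everywhere. Set

$$
\mathcal J_b(v)=\int_{\mathbb R}\Phi(\nu_v)\,v^{2/3}dx,\qquad
J(b)=\inf\{\mathcal J_b(v): v\text{ is $b$-admissible},\ \max v=1\}, \tag{5}
$$

and

$$
\kappa=\Big(\frac9{32S}\Big)^{1/3},\qquad \gamma(b)=(\kappa J(b))^{-3/5}.
$$

The scaling $v\mapsto\lambda v(\cdot/\lambda)$ preserves admissibility and multiplies $\mathcal J_b$ by $\lambda^{5/3}$. Thus every admissible $v$ satisfies

$$
\mathcal J_b(v)\ge J(b)(\max v)^{5/3}. \tag{6}
$$

The constant $\kappa$ comes from the AM–GM inequality: for $t,j>0$,

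$$
t+\frac{j^3}{24S}\ge\kappa\,j\,t^{2/3},\qquad\text{with equality when }j^3=12St. \tag{7}
$$

**Lemma 3.1.** *The function $J$ is continuous and nonincreasing on $(0,1)$, and*

$$
\frac{\Phi(b)}{4b}\le J(b)\le Cb^{-5/3}.
$$

*Proof.* Monotonicity is immediate. For the upper bound, fix a smooth bump $v_0$ with maximum $1$. Use $v(x)=v_0(cbx)$, with $c$ so small that $\nu_v\ge b/2$.

Let $v$ be admissible with $v(x_0)=\max v=1$. Symmetrizing the integral that defines $\Lambda$ shows that $\int v^{2/3}\Lambda v\ge0$. Jensen's inequality with weight $v^{2/3}$ therefore gives

$$
\mathcal J_b(v)\ge\Phi(b)\int v^{2/3}. \tag{8}
$$

For $y>0$ we have $\partial_yP[v]=-P[\Lambda v]\ge-\pi b$. Hence

$$
1-\pi by\le P[v](x_0+iy)\le\frac1{\pi y}\int v .
$$

Taking $y=1/(2\pi b)$ gives $\int v^{2/3}\ge\int v\ge1/(4b)$, and the lower bound follows.

For continuity, let $b<b'<1$ with $\lambda=b/b'\ge1/2$. If $v$ is $b'$-admissible with density $\nu$, then $\lambda v$ is $b$-admissible with density $\lambda\nu$. Also,

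$$
\Phi(\lambda\nu)\le\lambda^{-2/3}\Phi(\nu)+C(1-\lambda).
$$

For $\nu\le2/5$ this follows from the definition. For larger $\nu$ it holds because $\Phi$ is Lipschitz on $[1/5,\infty)$ and zero on $[1,\infty)$. Using (6) and (8), we obtain

$$
\lambda^{5/3}J(b)\le\Big(1+\frac{C(1-\lambda)}{\Phi(b')}\Big)J(b').
$$

Together with monotonicity, this proves continuity. ∎

The next lemma shows that nonsmooth profiles cannot lower the infimum.

**Lemma 3.2.** *Let $u$ be subharmonic on $\mathbb C$, with $u(0)=1$ and $u(z)\le1+\pi b|\operatorname{Im}z|$. Let $\mu$ be its Riesz measure, and for real $x$ put $\nu(x)=\liminf_{r\to0}\mu(D(x,r))/(2r)$. Then*

$$
\int_{\{x\in\mathbb R:\ u(x)>0\}}\Phi(\nu)\,u^{2/3}dx\ge J(b).
$$

*Proof.* Fix $\eta>0$ with $b+2\eta<1$, and let $b'=b+\eta$. The continuous function

$$
\chi(x+iy)=\pi|y|-\pi\log|x+i(1+|y|)|
$$

is harmonic off $\mathbb R$, and $\partial_y\chi(x+i0)=\pi-\pi/(1+x^2)\ge0$. It is therefore subharmonic.

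Put $\tilde u=u+\eta\chi$ and $w=\tilde u_+|_{\mathbb R}$. The function $w$ is upper semicontinuous and compactly supported, with $w\le u_+$ and $w(0)=1$. Define $U=P[w]+\pi b'|y|$ off the real axis and $U=w$ on it.

In each half-plane, $\tilde u-\pi b'|y|$ is subharmonic and bounded above. Poisson majorization gives $U\ge\max(\tilde u,0)$, with equality on $\mathbb R$. Thus $U$, which is upper semicontinuous and harmonic off $\mathbb R$, satisfies the sub-mean inequality at real points too. So $U$ is subharmonic, and its Riesz measure $\mu_U$ is carried by $\mathbb R$. Let $\nu_U$ be the density of the absolutely continuous part of $\mu_U$.

Suppose $w(x)>0$. Then $U(x)=\tilde u(x)$ and $U\ge\tilde u$, while the Riesz measure of $\tilde u$ dominates $\mu$. Jensen's formula yields

$$
\int_0^r\mu_U(D(x,t))\frac{dt}t\ge\int_0^r\mu(D(x,t))\frac{dt}t .
$$

Dividing by $2r$ and letting $r\to0$ shows that $\nu_U\ge\nu$ almost everywhere on $\{w>0\}$. The sub-mean inequality at $0$ gives $1\le\operatorname{ess\,sup}w+2b'r$ for every $r>0$. Hence $\operatorname{ess\,sup}w=1$.

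Let $\psi_\delta$ be a standard nonnegative, compactly supported mollifier, and let $w_\delta=w*\psi_\delta$. Convolving $U$ in the $x$ variable gives

$$
b'-\Lambda w_\delta/\pi=\mu_U*\psi_\delta\ge0 .
$$

So $w_\delta$ is $(b+2\eta)$-admissible, and (6) gives

$$
J(b+2\eta)(\max w_\delta)^{5/3}\le\int\Phi(\eta+\mu_U*\psi_\delta)\,w_\delta^{2/3}.
$$

As $\delta\to0$, we have $w_\delta\to w$ and $\mu_U*\psi_\delta\to\nu_U$ almost everywhere, and $\max w_\delta\to1$. The integrands are bounded by $\Phi(\eta)$ and supported in a fixed interval. By dominated convergence,

$$
J(b+2\eta)\le\int\Phi(\eta+\nu_U)w^{2/3}\le\int_{\{u>0\}}\Phi(\nu)u^{2/3}.
$$

Let $\eta\to0$ and apply Lemma 3.1. ∎

### 3.2. The cost of hiding a signal

Consider distinct points $\theta_n=n+\xi_n$ indexed by a finite set $I\subset\mathbb Z$. Let $g_n$ be the distance from $\theta_n$ to the next of these points on its right, with $g_n=\infty$ for the rightmost one. Define the *energy*

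$$
\mathcal E(I)=\sum_{n\in I}\mathcal E_n,\qquad \mathcal E_n=\frac{\xi_n^2}{2S}+\log^+\frac1{g_n}.
$$

**Lemma 3.3.** *For the model (1) and $0<\beta<1$, we have $\mathbb Ee^{\beta\mathcal E(I)}\le C_\beta^{|I|}\,|I|!$.*

*Proof.* Let $d=|I|$, and fix one of the $d!$ orderings $\theta_{n_1}<\dots<\theta_{n_d}$. By (2), its contribution is at most

$$
C^d\int_{\mathbb R^d}\prod_{i\le d}e^{-(1-\beta)x_i^2/(2S)}\prod_{i<d}\big(1+|n_{i+1}+x_{i+1}-n_i-x_i|^{-\beta}\big)\,d\mathbf x .
$$

Integrate in the order $x_d,\dots,x_1$, using $\sup_t\int e^{-cx^2}(1+|x-t|^{-\beta})dx<\infty$. ∎

The central estimate is deterministic. It says that a large signal with small samples forces a large energy.

**Proposition 3.4.** *Let $h\to\infty$ along a sequence, and put $I_h=\{n\in\mathbb Z:|n|\le h^{3/2}\}$. For each $h$, suppose we are given distinct real points $\theta_n=n+\xi_n$, $n\in I_h$, and a signal $s\in\mathrm{PW}_b$ such that*

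$$
\max_{[0,1]}|s|\ge e^h,\qquad |s(x)|\le Ce^h(1+|x|)\ \ (x\in\mathbb R),\qquad |s(\theta_n)|\le1\ \ (n\in I_h),
$$

*with $C$ independent of $h$. Then $\liminf h^{-5/3}\mathcal E(I_h)\ge\kappa J(b)$.*

*Proof.* Passing to a subsequence, we may assume that $h^{-5/3}\mathcal E(I_h)$ tends to its lower limit $E$, and that $E<\infty$. Then $\max_{I_h}|\xi_n|\le L:=Ch^{5/6}$.

*Step 1: the scaling limit.* Along a further subsequence, the measures $h^{-5/3}\sum_n\mathcal E_n\delta_{\theta_n/h}$ converge vaguely to a measure $\mathfrak m$ of mass at most $E$.

Put $u_h(z)=h^{-1}\log|s(hz)|$. The Phragmén–Lindelöf principle, applied to $s(z)/(z\pm i)$ in the two half-planes, gives

$$
|s(z)|\le Ce^h(1+|z|)e^{\pi b|\operatorname{Im}z|}.
$$

We use the following compactness theorem [12, Theorem 4.1.9]. Suppose subharmonic functions on $\mathbb C$ are locally uniformly bounded above and do not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along it, the upper limit of their suprema on any compact set is at most the supremum of $u$ on that set.

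This applies to $u_h$. The limit satisfies $u\le1+\pi b|\operatorname{Im}z|$. Since $\sup_{D(0,r)}u\ge1$ for every $r>0$, upper semicontinuity gives $u(0)=1$. The Riesz measures $h^{-1}\sum_{s(\zeta)=0}\delta_{\zeta/h}$ converge vaguely to the Riesz measure $\mu$ of $u$.

Define $\nu$ as in Lemma 3.2. We will prove that

$$
\mathfrak m'(x):=\lim_{r\to0}\frac{\mathfrak m([x-r,x+r])}{2r}\ge\kappa\,\Phi(\nu(x))\,u(x)^{2/3} \tag{9}
$$

at every real $x$ where $u(x)>0$ and the limit exists. The limit exists almost everywhere and $\int\mathfrak m'\le E$, so the proposition will follow from Lemma 3.2.

Fix such an $x$. We may assume $\nu(x)<1$, since otherwise (9) is trivial. Fix $0<\eta<u(x)/13$. There are arbitrarily small $r\le\eta$ with

$$
\mu(D(x,r))<2r(\nu(x)+\eta),\qquad \sup_{D(x,r)}u<u(x)+\eta^2 .
$$

Fix one, and put $z_0=xh$, $R=rh$ and $H=h(u(x)-13\eta)$. In the remaining steps, $h$ is sufficiently large.

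*Step 2: reduction to a polynomial.* Let $z_1,\dots,z_d$ be the zeros of $s$ in $|z-z_0|<R$, with multiplicity. Then

$$
d\le2R(\nu(x)+\eta). \tag{10}
$$

Write $s=\mathcal BF$, where $\mathcal B$ is the Blaschke product of this disc with these zeros. The function $\log|F|$ is harmonic in the open disc. By the maximum principle, it is at most $h(u(x)+\eta^2)$.

Since $|F|\ge|s|$, the value $\log|F(z_0)|$ is at least the area mean of $\log|s|$ over the disc. By $L^1$ convergence and the sub-mean inequality for $u$, this mean is at least $h(u(x)-\eta^2)$. Harnack's inequality, applied to $h(u(x)+\eta^2)-\log|F|$, gives

$$
\log|F(z)|\ge h(u(x)-4\eta)\qquad\text{for }|z-z_0|\le(1-\eta)R .
$$

Let $X$ be the set of points $\theta_n$ in this smaller disc. Then $|X|=2(1-\eta)R+O(L)$. The monic polynomial $p(z)=\prod_l(z-z_l)$ satisfies $|p|\le(2R)^d|\mathcal B|$ in the disc. Therefore

$$
|p(t)|\le(2R)^de^{-h(u(x)-4\eta)}\qquad(t\in X). \tag{11}
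$$

*Step 3: subsets with weak clustering have at most $d$ points.* Split $X$ into *clusters* by cutting at every gap longer than $h^{-2}$. Each cluster has diameter at most $1$. For $X'\subset X$ and $t\in X'$, define

$$
V_{X'}(t)=\sum_{\substack{t'\in X'\setminus\{t\}\\ t'\text{ in the cluster of }t}}\log\frac1{|t-t'|}.
$$

We claim that

$$
V_{X'}(t)\le H\text{ for all }t\in X'\quad\Longrightarrow\quad|X'|\le d. \tag{12}
$$

All terms of $V_{X'}$ are nonnegative, so it suffices to exclude $|X'|=d+1$. In that case, Lagrange interpolation of $p$ gives

$$
1=\sum_{t\in X'}\frac{p(t)}{\prod_{t'\in X'\setminus\{t\}}(t-t')}.
$$

By (11), some $t=\theta_n\in X'$ satisfies

$$
\sum_{t'\in X'\setminus\{t\}}\log\frac{2R}{|t-t'|}\ge h(u(x)-4\eta)-\log(d+1).
$$

If $t'=\theta_{n'}$ and $|n-n'|>4L$, then $|t-t'|\ge|n-n'|/2$. These terms contribute at most $2\sum_{i\ge1}\log^+(4R/i)\le8R\le8\eta h$. There are at most $8L$ other terms, and their sum is at most $8L\log(2Rh^2)+V_{X'}(t)$. Thus $V_{X'}(t)\ge h(u(x)-12\eta)-o(h)>H$. This proves (12).

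*Step 4: the energy of one cluster.* Let $Q$ be a cluster of $j=j_Q$ points. Let $\Gamma$ be the sum of $\log(1/g)$ over its $j-1$ internal gaps $g$. Define $k=k_Q$ to be the largest integer in $[1,j]$ such that

$$
(k-1)\Gamma\le(j-1)H .
$$

Cut $Q$ at its $k-1$ longest gaps and select one point from each piece. Let $X'$ consist of the points selected from all clusters.

Fix a selected point $t\in Q$. Its distance to another selected point $t'\in Q$ is at least the cut gap that borders the piece of $t'$ on the side facing $t$. Different points $t'$ give different gaps. The longest gaps have the smallest values of $\log(1/g)$, so $V_{X'}(t)\le\frac{k-1}{j-1}\Gamma\le H$ if $j>1$. If $j=1$, then $V_{X'}(t)=0$. By (12),

$$
\sum_Qk_Q\le d. \tag{13}
$$

We next show that

$$
\sum_{\theta_n\in Q}\mathcal E_n\ge(1-\eta)\,\kappa H^{2/3}\,j\,\Phi(k/j). \tag{14}
$$

If $k=j$, the right-hand side is zero. Otherwise $k\Gamma>(j-1)H$, and in particular $\Gamma>H$.

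The indices of $Q$ are $j$ distinct integers and $Q$ has diameter at most $1$. Hence

$$
\Big(\sum_{\theta_n\in Q}\xi_n^2\Big)^{1/2}\ge\sqrt{j(j^2-1)/12}-\sqrt j .
$$

Consequently there is a $j_0=j_0(\eta)$ such that, for $j\ge j_0$, the left-hand side of (14) is at least

$$
(1-\eta)\Big(\frac{jH}k+\frac{j^3}{24S}\Big).
$$

Now (14) follows from (7) and $\Phi(\nu)\le\nu^{-2/3}$. For $j<j_0$, it follows from $\Gamma>H\ge\kappa H^{2/3}j_0^{5/3}$, which holds for large $h$.

*Step 5: summation.* Sum (14) over the clusters. By (13) and the convexity and monotonicity of $\Phi$,

$$
\sum_{\theta_n\in X}\mathcal E_n\ge(1-\eta)\kappa H^{2/3}|X|\,\Phi(d/|X|).
$$

Divide by $2rh^{5/3}$, use (10), and let $h\to\infty$. This gives

$$
\frac{\mathfrak m([x-r,x+r])}{2r}\ge(1-\eta)^2\kappa\,(u(x)-13\eta)^{2/3}\,\Phi\Big(\frac{\nu(x)+\eta}{1-\eta}\Big).
$$

Letting $r\to0$ through the allowed radii, and then $\eta\to0$, proves (9). ∎

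### 3.3. Jitter patterns of optimal cost

We now show that the cost $\kappa J(b)h^{5/3}$ can be approached. Besides clusters, the construction uses unclustered samples, each cancelled by its own zero. Mixing the two mechanisms produces the linear piece of $\Phi$.

**Proposition 3.5.** *Let $E>\kappa J(b)$. There is an integer $A\ge2$ with the following property. For every large perfect square $h$, with $W=\{n\in\mathbb Z:-Ah<n\le Ah\}$, there is a box $\mathcal A_h\subset\mathbb R^W$ such that:*

*(a) In the model (1), for all $|y|\le1$,*
$$
\mathbb P\big((\xi_n)_{n\in W}\in\mathcal A_h\mid\xi_{-Ah}=y\big)\ge e^{-Eh^{5/3}} .
$$

*(b) Suppose a real sequence satisfies $(\xi_n)_{n\in W}\in\mathcal A_h$ and $|\xi_n|\le|n|/A$ for $n\notin W$. Then some $s\in\mathrm{PW}_b$ satisfies*
$$
\|s\|_{L^2[0,1]}\ge e^{h-o(h)},\qquad\|s(n+\xi_n)\|_{\ell^2}\le e^{o(h)},
$$
*with error terms uniform in the sequence.*

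*Proof.* Choose an admissible $v$ with $v(0)=\max v=1$ and $\kappa\mathcal J_b(v)<E$. Its density $\nu=\nu_v$ is bounded above and bounded away from zero. Choose $A$ with $\operatorname{supp}v\subset[1-A,A-1]$, and then $\eta>0$ such that

$$
\kappa\int_{-A}^A\Phi(\nu)(v+\eta)^{2/3}dx<E. \tag{15}
$$

The function $f=\nu-b=-\Lambda v/\pi$ satisfies

$$
|f(x)|\le\frac C{1+x^2},\qquad\int f=0,\qquad v(x)=\int\log|x-t|\,f(t)\,dt. \tag{16}
$$

The last identity expresses that $-\pi^{-1}\log|x|$ is a fundamental solution of $\Lambda$.

*Step 1: the pattern.* Let $q=\sqrt h$, and split $W$ into $2Aq$ blocks of $q$ consecutive integers. For a block $B$ with right endpoint $n_B$, set

$$
\nu_B=\nu(n_B/h),\qquad H_B=h\,(v(n_B/h)+\eta),
$$

$$
\rho_B=\min(\nu_B,\tfrac25),\qquad p_B=\min\big(1,\tfrac53(1-\nu_B)_+\big).
$$

These numbers satisfy

$$
p_B\rho_B^{-2/3}=\Phi(\nu_B),\qquad 1-p_B(1-\rho_B)=\min(\nu_B,1). \tag{17}
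$$

Put $j_B=\lceil(12SH_B/\rho_B)^{1/3}\rceil\asymp h^{1/3}$ and $k_B=\lceil\rho_Bj_B\rceil$. Inside $B$, select $\lfloor p_Bq/j_B\rfloor$ disjoint *runs* of $j_B$ consecutive integers. The other indices of $B$ are called *free*.

For $n$ in a run with midpoint $\zeta$, put $x_n=\zeta-n$ and $\delta_n=e^{-H_B/k_B}$. For free $n$, put $x_n=0$ and $\delta_n=1$. Define

$$
\mathcal A_h=\prod_{n\in W}[x_n,x_n+\delta_n].
$$

*Step 2: its probability.* The conditional density in (a) is

$$
(2\pi\sigma_\epsilon^2)^{-|W|/2}\exp\Big(-\frac1{2\sigma_\epsilon^2}\sum_{n\in W}(\xi_n-\varphi\xi_{n-1})^2\Big).
$$

Set $x_{-Ah}=0$. On the box,

$$
\xi_n-\varphi\xi_{n-1}=(1-\varphi)x_n+\varphi(x_n-x_{n-1})+O(1).
$$

The differences $x_n-x_{n-1}$ are $O(h^{1/3})$ at the ends of the $O(h^{2/3})$ runs, and $O(1)$ elsewhere. Their squares thus sum to $O(h^{4/3})$. Also, $\sum x_n^2\le\sum_{\rm runs}j_B^3/12=O(h^{5/3})$.

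Multiply the minimum of the density on the box by the volume of the box. The negative logarithm of the probability in (a) is then at most

$$
\sum_{\rm runs}\Big(\frac{H_B}{\rho_B}+\frac{j_B^3}{24S}\Big)+O(h^{3/2}).
$$

By the equality case of (7) and by (17), the sum is at most $(1+o(1))\kappa\sum_Bq\,\Phi(\nu_B)H_B^{2/3}$. After division by $h^{5/3}$, this converges to the left-hand side of (15). This proves (a).

*Step 3: the zeros.* Fix a sequence as in (b), and let $\theta_n=n+\xi_n$ and $T=h^3$. Form a multiset $Z\subset[-T,T]$ consisting of:

- $k_B$ copies of the midpoint of each run in $B$;
- the point $\theta_n$ for each free index $n$;
- $\lfloor q(\nu_B-1)_+\rfloor$ copies of $n_B$ for each block $B$;
- in each of $[-T,-Ah]$ and $[Ah,T]$, one point each time the integral of $\nu(t/h)$ increases by $1$.

By (17), block $B$ contributes $q\nu_B+O(h^{1/3})$ points. They all lie within distance $1$ of $B$. Summing over blocks, we get, uniformly for $|t|\le T$,

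$$
|Z\cap[-T,t]|=\int_{-T}^t\nu(\tau/h)\,d\tau+O(h^{5/6}). \tag{18}
$$

Let $Z_0=b^{-1}\mathbb Z\cap[-T,T]$. By (16) and (18), $|Z|-|Z_0|=O(h^{5/6})$. Deleting $O(h^{5/6})$ points of the fourth kind, we arrange that $|Z|<|Z_0|$ while (18) still holds. Define

$$
s(z)=\sin(\pi bz)\,\frac{\prod_{\zeta\in Z}(z-\zeta)}{\prod_{\zeta\in Z_0}(z-\zeta)}.
$$

This function is entire, has type $\pi b$, and is $O(1/|x|)$ on the real line. So $s\in\mathrm{PW}_b$.

*Step 4: the size of $s$.* For continuous $\phi$ of bounded variation on $[-T,T]$, integration by parts and (18) give

$$
\sum_Z\phi-\sum_{Z_0}\phi=\int_{-T}^T\phi(t)f(t/h)\,dt+O\big(h^{5/6}(\|\phi\|_\infty+\operatorname{Var}\phi)\big). \tag{19}
$$

For $|x|\le2T$, take $\phi(t)=\log^+|x-t|$. The error in (19) is $O(h^{5/6}\log h)$. Extending the integral to $\mathbb R$ changes it by $O(h^2T^{-1}\log T)$, and replacing $\log^+$ by $\log$ changes it by $O(1)$. By (16), the integral is therefore $hv(x/h)+O(1)$. Thus

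$$
\log|s(x)|=hv(x/h)-\sum_{\zeta\in Z}\log^+\frac1{|x-\zeta|}+\omega(x)+o(h)\qquad(|x|\le2T), \tag{20}
$$

where $\omega(x)=\log|\sin\pi bx|+\sum_{\zeta\in Z_0}\log^+(1/|x-\zeta|)$, extended continuously to $Z_0$. Uniformly in $h$, the function $\omega$ is bounded above on $\mathbb R$ and bounded on $[0,1]$.

For $|x|>2T$, take $\phi(t)=\log(1-t/x)$. This function is $O(|t|/T)$ and has variation $O(1)$. The integral in (19) is $O(h^2T^{-1}\log h)$. Since $|Z|<|Z_0|$, we obtain

$$
|s(x)|\le e^{o(h)}/|x|\qquad(|x|>2T). \tag{21}
$$

*Step 5: the samples and the norm.* If $n$ is free, then $s(\theta_n)=0$.

If $n$ belongs to a run in $B$, the sum over $Z$ in (20) at $x=\theta_n$ is at least $k_B\log(1/\delta_n)=H_B$. Meanwhile $hv(\theta_n/h)=H_B-\eta h+O(q)$. So $|s(\theta_n)|\le1$ for large $h$.

If $n\notin W$, then $|\theta_n|\ge(1-1/A)|n|\ge(A-1)h$, so $v(\theta_n/h)=0$. Since $T=e^{o(h)}$, the estimates (20) and (21) give $|s(\theta_n)|\le e^{o(h)}/|n|$. Altogether, $\|s(\theta_n)\|_{\ell^2}\le e^{o(h)}$.

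Finally, $|Z\cap[-1,2]|=O(h^{5/6})$ by (18). Integrating (20) gives $\int_0^1\log|s|=h-o(h)$. Jensen's inequality then gives $\|s\|_{L^2[0,1]}\ge e^{h-o(h)}$. ∎

### 3.4. The growth law

Put $\ell(x)=(\log(e+|x|))^{3/5}$, and note that $\ell(x+t)\le\ell(x)+\ell(t)$.

**Theorem 2.** *For the model (1), the following holds almost surely, simultaneously for all $0<b<1$. Every $K_N(b)$ is finite, and*

$$
\lim_{N\to\infty}\frac{\log K_N(b)}{(\log N)^{3/5}}=\gamma(b)=\Big(\frac{32S}9\Big)^{1/5}J(b)^{-3/5}\in(0,\infty).
$$

*Moreover, if $a>\gamma(b)$, there is a finite random constant $C=C(a,b)$ such that*

$$
\int_{\mathbb R}|s(x)|^2e^{-2a\ell(x)}dx\le C\sum_{n\in\mathbb Z}|s(\theta_n)|^2\qquad\text{for all }s\in\mathrm{PW}_b. \tag{22}
$$

*If $0\le a<\gamma(b)$, there is no such constant.*

*Proof.* The spaces $\mathrm{PW}_b$ increase with $b$, and $\gamma$ is continuous. It therefore suffices to prove the two bounds below almost surely for fixed rational $a$ and $b$.

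*Upper bound.* Let $a>\gamma(b)$. Choose $b'\in(b,1)$ with $a>\gamma(b')$. Then choose $E$ and $\beta\in(0,1)$ with

$$
a^{-5/3}<\beta E<E<\kappa J(b').
$$

By Lemma 3.3, for all integers $m$ and $h\ge2$,

$$
\mathbb P\big(\mathcal E(m+I_h)>Eh^{5/3}\big)\le\exp\big(-\beta Eh^{5/3}+O(h^{3/2}\log h)\big).
$$

A union bound and the Borel–Cantelli lemma show that almost surely, for all large integers $h$,

$$
\mathcal E(m+I_h)\le Eh^{5/3}\qquad\text{whenever }|m|\le1+\exp\big(((h+1)/a)^{5/3}\big). \tag{23}
$$

Fix such a realization. We claim that, for some $C$,

$$
|f(x)|\le Ce^{a\ell(x)}\sup_n|f(\theta_n)|\qquad(f\in\mathrm{PW}_{b'},\ x\in\mathbb R). \tag{24}
$$

Otherwise there are $f_i\in\mathrm{PW}_{b'}$ with $\sup_n|f_i(\theta_n)|\le1$ and $\max_{\mathbb R}|f_i|e^{-a\ell}\to\infty$. Each $f_i$ vanishes at infinity, so this maximum is attained at some $x_i$. Put

$$
h=\lfloor\log|f_i(x_i)|\rfloor,\qquad m=\lfloor x_i\rfloor,\qquad s=f_i(\cdot+m).
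$$

Then $h\to\infty$. For large $i$ we have $a\ell(x_i)\le h+1$, so (23) applies to $m$. Also $\max_{[0,1]}|s|\ge e^h$. By the choice of $x_i$ and the subadditivity of $\ell$,

$$
|s(x)|\le e^{h+1}e^{a\ell(x+m-x_i)}\le Ce^h(1+|x|).
$$

Apply Proposition 3.4 with bandwidth $b'$ to the points $\theta_{m+n}-m$. It gives $E\ge\kappa J(b')$, a contradiction. This proves (24).

For $s\in\mathrm{PW}_b$ and $x\in\mathbb R$, apply (24) to $f(t)=s(t)\operatorname{sinc}((b'-b)(t-x))$ at $t=x$. We get

$$
|s(x)|^2e^{-2a\ell(x)}\le C\sum_n|s(\theta_n)|^2\operatorname{sinc}^2\big((b'-b)(\theta_n-x)\big).
$$

Integration in $x$ proves (22). In particular, $K_N(b)\le Ce^{a\ell(N)}$.

*Lower bound.* Let $0<a<\gamma(b)$, and choose $E$ with $\kappa J(b)<E<a^{-5/3}$. Take $A$, $W$ and $\mathcal A_h$ from Proposition 3.5. For a large square $h$, set

$$
N_h=e^{(h/a)^{5/3}},\qquad m_i=i(2A+1)h,\qquad M=\Big\lfloor\frac{N_h-1}{(2A+1)h}\Big\rfloor .
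$$

Say that trial $i\in\{1,\dots,M\}$ succeeds if $(\xi_{m_i+n})_{n\in W}\in\mathcal A_h$.

Condition on the process up to time $m_{i-1}+Ah$, and suppose $|\xi_{m_{i-1}+Ah}|\le h$. The variable $\xi_{m_i-Ah}$ comes $h$ steps later. It is conditionally Gaussian, with mean at most $h\varphi^h$ in modulus and variance in $[\sigma_\epsilon^2,S]$. So it lies in $[-1,1]$ with conditional probability at least $c>0$. By the Markov property and Proposition 3.5(a), trial $i$ succeeds with conditional probability at least $ce^{-Eh^{5/3}}$.

Successive conditioning gives

$$
\mathbb P\big(\text{all trials fail, and }|\xi_{m_i+Ah}|\le h\text{ for }0\le i<M\big)\le\exp\big(-cMe^{-Eh^{5/3}}\big).
$$

This is summable in $h$, because $E<a^{-5/3}$. By (3), the bounds $|\xi_{m_i+Ah}|\le h$ hold almost surely for all large $h$. Hence almost surely, for every large square $h$, some trial succeeds, at a position $m\in[0,N_h-1]$.

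Again by (3), for large $h$ and all $n\notin W$,

$$
|\xi_{m+n}|\le C\big(h^{5/6}+\sqrt{\log(e+|n|)}\big)\le|n|/A .
$$

Proposition 3.5(b), translated by $m$, gives $K_{N_h}(b)\ge e^{h-o(h)}$. Given $N$, use the largest square $h\le a(\log N)^{3/5}$. It follows that

$$
\liminf_{N\to\infty}\frac{\log K_N(b)}{(\log N)^{3/5}}\ge a .
$$

The two bounds prove the limit. For $a\ge0$, inequality (22) implies $K_N(b)\le Ce^{a\ell(N)}$, so it fails when $a<\gamma(b)$. ∎

**Remark 1.** In Proposition 3.5 we have $\Lambda v(0)\ge0$, so $\nu(0)\le b<1$ and the pattern contains runs. By the last proof, almost surely there are arbitrarily many sampling instants in arbitrarily short intervals. Testing with translates of $\operatorname{sinc}(b\,\cdot)$ shows that the upper frame inequality $\sum_n|s(\theta_n)|^2\le C\|s\|_2^2$ fails on $\mathrm{PW}_b$ for every $b>0$.

**Remark 2.** In terms of the marginal variance $\sigma_\xi^2=\sigma_\epsilon^2/(1-\varphi^2)$, we have $S=\sigma_\xi^2\tau$. Here $\tau=(1+\varphi)/(1-\varphi)$ is the cumulative correlation length used in [1]. At fixed $\sigma_\xi$, stronger correlation therefore increases $\gamma(b)$, by the factor $\tau^{1/5}$. The simulations in [1] show correlation improving the conditioning of square sinc matrices of moderate size. There is no conflict, since Theorem 2 concerns a limit governed by very rare clusters.

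## 4. Conclusions and future work

For Gaussian AR(1) jitter, the instability found in [1] takes two forms. At the Nyquist rate, the $\ell^2$ norm of the samples does not control the signal on any interval. With any fixed oversampling, control on bounded intervals returns, and the best constant on $[-N,N]$ is $\exp\big((\gamma(b)+o(1))(\log N)^{3/5}\big)$. The jitter enters $\gamma(b)$ only through its long-run variance.

Lemma 3.1 gives $\gamma(b)\asymp bS^{1/5}$ as $b\to0$, but we have no closed form for $J(b)$. It also remains to describe the transition when $b\to1$ together with $N\to\infty$, and to estimate how large $N$ must be before the asymptotic law becomes visible for small jitter.
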